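\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\title{The Core of the Multicommodity Flow Game Without Side Payments:
Forests, Treewidth Two and General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A routing agreement between autonomous systems lasts only if no group of them
gains by leaving it. In Papadimitriou's {\em multicommodity flow game} such
stable, or core, payoffs exist even without side payments. The
polynomial-time algorithms of Yamada--Karasawa and Beeson--Shepherd find one,
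for arbitrary demands, when the supply graph is a path or a spider.

We determine how far this extends in terms of treewidth. On every forest a
core vector can be found in polynomial time, by implementing a construction of
Demange. At treewidth two the problem is PPAD-hard, even for a tree of height
two whose root has been duplicated.

For arbitrary supply graphs we give a polynomial-time algorithm that finds an
$O(\log\log D)$-approximate core vector, where $D$ is the number of nodes on a
longest induced path. If deleting one node leaves a forest, then factor $2$ is
achievable. Assuming the PCP-for-PPAD conjecture, some constant factor greater
than $1$ is PPAD-hard on these same graphs.
\end{abstract}

\section{Introduction}

\subsection{Coalition Games}

In a {\em coalition game} without side payments (an NTU game), each subset $S$
of a player set $V$ has a set $\Pi(S)$ of payoff vectors that it can secure on
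its own. A non-empty $S$ is a {\em breakaway set} of $u\in\mathbb{R}^V$ if some
$\pi\in\Pi(S)$ has $\pi_v>u_v$ for every $v\in S$. We call $u$
{\em unblocked} if it has no breakaway set. The {\em core} consists of the
unblocked vectors in $\Pi(V)$. For $\alpha\ge1$, the {\em $\alpha$-core}
consists of those $\pi\in\Pi(V)$ for which $\alpha\pi$ is unblocked.

Beeson and Shepherd \cite{BS} admit only proper subsets as breakaway sets. Our
results hold under either convention: the algorithms also rule out $S=V$, and
the hardness proof uses only proper subsets.

A network operator needs to compute a stable outcome, and existence theorems
do not say how. This leads to our question. {\bf Q.} {\em On which networks
can a core vector be found efficiently, and how close can one get on the
others?}

\subsection{The Multiflow Coalition Game}

An instance consists of an undirected {\em supply graph} $G=(V,E)$ with node
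capacities $c_v\ge0$, and a {\em commodity graph} $H=(V,F)$ with demands
$d_e\ge0$. All numbers are rational. The players are the nodes.

A {\em routing} $f$ gives a value $f_P\ge0$ to each simple path $P$ of $G$ that
joins the two ends of a commodity. It is a {\em feasible flow} if the paths
containing a node $v$ carry at most $c_v$ in total, and the paths of a
commodity $e$ carry at most $d_e$. Note that a path uses capacity at its
endpoints too. The {\em payoff} $\pi_v(f)$ is the total value of the paths
ending at $v$. We write $\cF^S$ for the feasible flows in $G[S]$, and
$\Pi(S)=\{\pi(f):f\in\cF^S\}$.

\subsection{A Method for Computing Core Vectors Beyond Paths}
\label{sec:method}

The main theorem of \cite{BS} states that a greedy algorithm,
{\sc incorporate}, returns a core vector when $G$ is a path. A corollary
covers spiders. We obtain exact core vectors on all forests and approximate
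ones on all graphs. Throughout, $\log$ has base $2$ and $D\le|V|$ is the
largest number of nodes on an induced path of $G$.

\begin{theorem}\label{thm:main}
Given a multiflow game, one can compute in polynomial time a feasible flow
whose payoff vector is
\begin{enumerate}
\item[(a)] in the core, if $G$ is a forest;
\item[(b)] in the $\alpha$-core, for arbitrary $G$, where
\[
\alpha=32\Big(1+\big\lceil\log\log\big(1+16(D+1)^2\big)\big\rceil\Big)
=O(\log\log D).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:fvs}
Given a set $X\subseteq V$ such that $G-X$ is a forest, one can compute a
vector in the $(|X|+1)$-core in polynomial time.
\end{corollary}

Part (a) uses Demange's hierarchical outcome \cite{Dem}. Our contribution there
is only to show that linear programming computes it in this game. Part (b)
uses an ascending auction, which we now describe.

Call the elements of $J=V\cup F$ {\em resources}, and put $c_e=d_e$ for
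$e\in F$. A path $P$ of commodity $e$ uses the resources $J(P)=V(P)\cup\{e\}$.
Each node {\em owns} itself, and each commodity is owned by one fixed
endpoint. Let $\cP_v$ be the set of paths of the commodities incident to $v$.
For prices $y\in\mathbb{R}^J_{\ge0}$, define the {\em wealth} of $v$, the
{\em cost} of $v$, and the {\em mass} of $y$ by
\[
b_v(y)=\sum_{j\text{ owned by }v}c_jy_j,\qquad
e_v(y)=\min_{P\in\cP_v}\sum_{j\in J(P)}y_j,\qquad
\|y\|=\sum_{j\in J}c_jy_j .
\]
The {\em level} $\ell_v$ is the largest number $2^i$, $i\in\mathbb{Z}$, that is
at most $e_v(y)$ at the current prices.

Players buy {\em parcels} $(v,P,t)$, where $v$ is the holder, $P\in\cP_v$, and
the {\em tag} $t$ is the level of $v$ at the time of purchase. A parcel is
{\em live} until it is discarded. The algorithm has an integer parameter
$k\ge3$, which one should think of as $D+1$. Put
$\Lambda=\lceil\log\log(1+16k^2)\rceil$. A live parcel is {\em fresh} if
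$\ell_v<2^\Lambda t$, and {\em stale} otherwise. The {\em congestion} of a
routing is the largest ratio of load to capacity over all resources.

\medskip
\noindent{\sc auction}$(k)$. Set $y_j\leftarrow1/c_j$ for all $j\in J$, and
repeat the following steps.
\begin{enumerate}
\item {\bf Discard} each live parcel $(v,P,t)$ with $y_j\ge32kt$ for some
$j\in J(P)$.
\item {\bf Buy.} If some $v$ holds fewer than $b_v(y)/8$ live parcels, take a
cheapest $P\in\cP_v$ and create the parcel $(v,P,t)$ with $t=\ell_v$. Set
\[
y_j\leftarrow y_j+\frac{y_j+2t/k}{2t\,c_j}\qquad\text{for all }j\in J(P),
\]
and go to Step 1.
\item {\bf Test.} Let $\nu_v$ be the number of fresh parcels of $v$. Look for
routings $g^v$, supported on $\cP_v$ and of total value $\nu_v/\ell_v$, whose
sum has congestion at most $2\Lambda$. If they exist, obtain $g$ from
$\sum_vg^v$ by adding $2^{-\Lambda}/t$ on $P$ for each stale parcel $(v,P,t)$,
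and {\bf return} $g/(2\Lambda+2)$.
\item {\bf Reprice.} Otherwise find $q\in\mathbb{R}^J_{\ge0}$ with
\begin{equation}\label{eq:q}
\sum_v\nu_v\frac{e_v(q)}{\ell_v}>2\Lambda\|q\|,\qquad
\max_{v:\,\nu_v>0}\frac{e_v(q)}{\ell_v}=1,
\end{equation}
and set $y\leftarrow y+q$.
\end{enumerate}

The analysis has two parts. First, the live parcels can stay on their original
paths with congestion $O(\log k)$. Hence, once a holder's cost has grown by a
factor of about $\log k$, a scaled-down copy of the parcel is enough to serve
it. Second, a parcel is therefore fresh for only $\Lambda$ doublings of its
holder's cost, and this bounds the wealth that repricing creates.

\subsection{Where Exact Methods Stop}

A {\em twin-rooted tree} is obtained from a rooted tree of height two by adding
one node adjacent to all children of the root. Such a graph is planar and
bipartite, has treewidth at most two, and has $D\le5$. Deleting either root
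leaves a tree.

\begin{theorem}\label{thm:hard}
Consider multiflow games on twin-rooted trees in which all demands, and all
capacities except those of the two roots, equal $1$.
\begin{enumerate}
\item[(a)] Finding a vector in the core, or even in the $(1+1/|V|)$-core, is
PPAD-hard.
\item[(b)] If the PCP-for-PPAD conjecture holds, then for some constant
$\delta>0$ it is PPAD-hard to find a vector in the $(1+\delta)$-core.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:main}(a) does not extend from treewidth one to treewidth
two, unless PPAD is solvable in polynomial time. Corollary~\ref{cor:fvs} gives
factor $2$ on the hard instances.

\subsection{Related Work}

The game is due to Papadimitriou \cite{Pap}. Markakis and Saberi \cite{MS}
deduced from Scarf's theorem \cite{Sca} that its core is non-empty. Yamada and
Karasawa \cite{YK} and Beeson and Shepherd \cite{BS} gave algorithms for paths
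and spiders, and \cite{BS} also treats single-sink demands. We know of no
published polynomial-time algorithm for a larger class of supply graphs with
arbitrary demands.

Kintali et al.\ \cite{KPRST} proved PPAD-completeness for balanced NTU games
whose outcomes are listed explicitly. Mart\'inez Mori and Toriello \cite{MT}
showed that testing core membership is co-NP-complete in NTU linear production
games. For divisible public goods, Pyne and Verma \cite{PV} give a
constant-factor approximate core, and constant-factor hardness under PCP for
PPAD. In their model each agent has a fixed share of one budget, whereas here
a player's wealth depends on the prices.

Our proofs borrow several ideas. The update in Step 2 is the standard one from
online routing and covering \cite{AAP,BN}. Gupta and Nagarajan \cite{GN}
withdraw old dual variables to get $O(\log k)$ bounds for $k$-sparse covering,
and Step 1 plays a similar role. Lemma~\ref{lem:prices} is a finite core
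equivalence argument in the style of Debreu--Scarf \cite{DS} and Anderson
\cite{And}. That two identical large players compete away their advantage goes
back to Shitovitz \cite{Shi}. Large reference markets that hold prices steady
are a familiar device in hardness proofs for market equilibria; see the
overview in \cite{DFHM26}.

\subsection{Notation and Basics}

We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. The next lemma is immediate
from the definitions.

\begin{lemma}\label{lem:scale}
If $u$ is unblocked, then so is every $u'\ge u$. If a routing $g$ has
congestion at most $\alpha$ and $\pi(g)$ is unblocked, then $g/\alpha$ is a
feasible flow whose payoff is in the $\alpha$-core.
\end{lemma}

Commodities of demand zero can be dropped. A player with $c_v=0$ or
$\cP_v=\emptyset$ is never paid, so it lies in no breakaway set and can be
deleted. Deletions do not increase $D$. After repeating them as long as
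possible, the algorithms may assume the following. (If no player remains, the
zero flow is in the core.)

\begin{assumption}\label{ass:pos}
Every resource has $c_j>0$, and every player has $\cP_v\neq\emptyset$.
\end{assumption}

\section{Certifying that a Vector is Unblocked in General Graphs}

In \cite{BS} each coalition receives its own Farkas certificate. We use one
price vector to certify all coalitions.

\begin{lemma}[Price Lemma]\label{lem:cert}
If $y>0$ and $u_ve_v(y)\ge2b_v(y)$ for every player $v$, then $u$ is unblocked.
\end{lemma}

\begin{proof}
Let $S\neq\emptyset$ and $f\in\cF^S$. The price of a path is at least the cost
of each of its two ends. Every resource used by $f$ has its owner in $S$. Hence
\[
\sum_{v\in S}e_v(y)\pi_v(f)\le2\sum_Pf_P\sum_{j\in J(P)}y_j
\le2\sum_{v\in S}b_v(y)\le\sum_{v\in S}e_v(y)u_v .
\]
All costs are positive, so $\pi_v(f)\le u_v$ for some $v\in S$.
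\end{proof}

\section{The Algorithms and Proof of Main Theorem}

\subsection{Guarantees in Forests}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Root each component anywhere, and let $T_v$ consist of $v$ and its
descendants. Following \cite{Dem}, process children before parents and define
the {\em guarantee}
\begin{equation}\label{eq:guar}
\theta_v=\max\{\pi_v(f):\ f\in\cF^{T_v},\ \pi_w(f)\ge\theta_w
\text{ for all }w\in T_v\setminus\{v\}\}.
\end{equation}
Let $f^v$ attain the maximum. The program is feasible, since the sum of the
flows $f^w$ over the children $w$ of $v$ satisfies it. We return the sum of
$f^r$ over all roots $r$. Its payoff is at least $\theta$, so it suffices to
show that $\theta$ is unblocked.

Suppose that $S$ is a breakaway set of $\theta$ via $f\in\cF^S$. Each component
of $G[S]$ is then a breakaway set, so assume that $S$ is connected, with top
node $v$. The set $T_v\setminus S$ is a disjoint union of sets $T_w$. Adding
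their flows $f^w$ to $f$ gives a solution of \eqref{eq:guar} of value greater
than $\theta_v$, a contradiction.

Each commodity has at most one path, so \eqref{eq:guar} is a linear program
with polynomially many variables and constraints. It remains to bound the
encoding length of $\theta$. Consider the polytope of all
$(\theta',(h^v)_{v\in V})$ such that $h^v\in\cF^{T_v}$ and
$0\le\theta'_w\le\pi_w(h^v)$ for all $v$ and all $w\in T_v$. It contains
$(\theta,(f^v))$. By \eqref{eq:guar} and induction, $\theta$ is the
lexicographic maximum of $\theta'$ in the processing order. A lexicographic
maximum is attained at a vertex, so $\theta$ has polynomial encoding length.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fvs}]
Take a core flow of the subgame on $G-X$. For each $x\in X$, add a flow in
$\cF^V$ that maximizes $\pi_x$. The sum has congestion at most $|X|+1$. A
breakaway set of its payoff can neither meet $X$ nor avoid $X$. Now apply
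Lemma~\ref{lem:scale}.
\end{proof}

\subsection{Parcels in General Graphs}

In this subsection we consider any initial part of a run of {\sc auction}$(k)$
in which every bought path has $|J(P)|\le k$.

Step 4 is well defined. By LP duality, the least possible congestion in Step 3
is the maximum of $\sum_v\nu_ve_v(q)/\ell_v$ over $q\ge0$ with $\|q\|\le1$. If
this exceeds $2\Lambda$, then a multiple of an optimal $q$ satisfies
\eqref{eq:q}.

Prices never fall, so neither do wealths, costs or levels. Define the
{\em size} of a parcel with tag $t$ to be $1/(2t)$. When it is bought, each
$j\in J(P)$ has $1/c_j\le y_j\le e_v(y)<2t$. Hence its size is less than $c_j$.

\begin{lemma}\label{lem:growth}
Let $t>0$, and consider parcels that use resource $j$ and have tags at least
$t$. Let $Y$ be the price of $j$ at some time after all of them were bought.
Their total size is at most $c_j\log(1+kY/(2t))$.
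\end{lemma}

\begin{proof}
The quantity $y_j+2t/k$ starts above $2t/k$ and never falls. Buying one of
these parcels, of size $s\le c_j$, multiplies it by at least
$1+s/c_j\ge2^{s/c_j}$. At the given time it equals $Y+2t/k$.
\end{proof}

\begin{lemma}\label{lem:parcels}
\begin{enumerate}
\item[(i)] After Step 1, the routing that sends the size of each live parcel
along its path has congestion at most $2^\Lambda$.
\item[(ii)] At any time, at most $\|y\|/8$ parcels have been discarded.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The live parcels using $j$ have tags above $y_j/(32k)$. By
Lemma~\ref{lem:growth}, their total size is at most
$c_j\log(1+16k^2)\le2^\Lambda c_j$.

(ii) Consider all parcels with tag exactly $t$ that use $j$. Just before the
last one was bought we had $y_j<2t$, so just after we had $y_j<4t+2t/k$. By
Lemma~\ref{lem:growth}, their total size is at most $c_j\log(2k+2)\le kc_j$.
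So there are at most $2tkc_j$ of them.

A parcel discarded because of $j$ has a tag that is a power of two and at most
$y_j/(32k)$. Summing over these tags, $j$ has caused at most
$4kc_j\cdot y_j/(32k)=c_jy_j/8$ discards. Now sum over $j$.
\end{proof}

\begin{lemma}\label{lem:reprice}
Suppose that $N$ parcels have been bought so far. Then Step 4 has been executed
at most $2\Lambda N$ times, and has added at most $N$ to the mass.
\end{lemma}

\begin{proof}
In each execution of Step 4, charge $e_v(q)/\ell_v\le1$ to every fresh parcel
of every player $v$. By \eqref{eq:q}, the total charge of the execution is at
least $1$ and at least $2\Lambda\|q\|$. So it suffices to show that each parcel
is charged at most $2\Lambda$ in all.

Fix a parcel $(v,P,t)$. While it is fresh, $\ell_v$ takes at most the $\Lambda$
values $t,2t,\dots,2^{\Lambda-1}t$. Consider the executions that charge it and
start with $\ell_v=\ell$. Each of them starts with $\ell\le e_v(y)<2\ell$, and
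$e_v(y+q)\ge e_v(y)+e_v(q)$. Hence all but the last charge less than $1$
together. The last charges at most $1$.
\end{proof}

\begin{lemma}\label{lem:count}
At most $5|J|$ parcels are bought, and $\|y\|\le16|J|$ throughout.
\end{lemma}

\begin{proof}
The mass starts at $|J|$. A purchase adds
$\sum_{j\in J(P)}(y_j+2t/k)/(2t)\le2$. With Lemma~\ref{lem:reprice} this gives
$\|y\|\le|J|+3N$, where $N$ is the number of parcels bought so far.

Player $v$ never holds more than $b_v(y)/8+1$ live parcels. With
Lemma~\ref{lem:parcels}(ii) we get
\[
N\le\|y\|/4+|V|\le|J|/4+3N/4+|V|.
\]
So $N\le|J|+4|V|\le5|J|$, and $\|y\|\le16|J|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Run {\sc auction}$(k)$ for $k=3,4,\dots$, and abandon a run as soon as it would
buy a path with $|J(P)|>k$. Prices are positive, so a cheapest path has no
chord and satisfies $|J(P)|\le D+1$. Hence some run with $k\le D+1$ is not
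abandoned.

By Lemmas~\ref{lem:reprice} and \ref{lem:count}, each run takes $O(\Lambda|J|)$
steps. A step needs shortest path computations and at most one concurrent flow
LP. Since $1\le c_jy_j\le16|J|$, the levels are powers of two of polynomial
encoding length. The LP depends only on the input, the levels and the integers
$\nu_v\le5|J|$. So the encoding length of $q$ is bounded by one fixed
polynomial. Thus each step changes $y_j$ by an affine map with coefficients of
polynomial length, and the whole computation takes polynomial time.

Now consider the routing $g$ built at termination. Its stale part has
congestion at most $2$ by Lemma~\ref{lem:parcels}(i), so $g$ has congestion at
most $2\Lambda+2$. A fresh parcel of $v$ contributes $1/\ell_v$ to $\pi_v(g)$.
A stale one contributes $2^{-\Lambda}/t\ge1/\ell_v$. Since Step 2 did not apply,
\[
\pi_v(g)\ge\frac{b_v(y)}{8\ell_v}\ge\frac{b_v(y)}{8e_v(y)} .
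\]
By the Price Lemma, $\pi(16g)$ is unblocked. By Lemma~\ref{lem:scale}, the
returned flow is feasible and its payoff is in the $32(\Lambda+1)$-core. \qed

\section{Hardness at Treewidth Two}

We first show that approximate core vectors of certain twin-rooted trees are
close to market equilibria. We then encode a circuit in the equilibrium prices.
The notation of this section is independent of the auction.

\subsection{Twin-Rooted Trees as Markets}

A {\em market} has a set $\Gamma$ of $M$ goods. Three of them, $L,U,K$, are
{\em bank goods}, and the others form the set $\cC$ of {\em circuit goods}.
There are $n$ {\em agents}. Agent $a$ {\em owns} a good $g(a)$ and has a
non-empty set of {\em options} $O(a)\subseteq\Gamma$. We require that every
option set containing a circuit good also contains $U$.

The game of a market is as follows. Two {\em hubs} $h_1,h_2$ of capacity $n$
are adjacent to every agent. Agents and hubs are {\em buyers}, and
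$O(h_1)=O(h_2)=\{U\}$. Call $(a,b)$ a {\em trading pair} if $a$ is a buyer,
$b\ne a$ is an agent, and $g(b)\in O(a)$. For each trading pair $(a,b)$, attach
$W=6n^2$ leaves to $b$. Each of these leaves has one commodity, of demand $1$,
whose other end is $a$. Agents and leaves have capacity $1$. This is a
twin-rooted tree as in Theorem~\ref{thm:hard}.

Fix $\delta\in[0,1]$ and a feasible flow $f$ whose payoff is in the
$(1+\delta)$-core. Write $\beta_a=\pi_a(f)$ for each buyer $a$. Let $\xi_{ag}$
be the flow from $a$ to the leaves of owners of $g$; we say that $a$ {\em buys}
this amount of $g$. Then $\sum_g\xi_{ag}=\beta_a$. The capacity of an agent
carries both its own flow and the flow to its leaves. So the {\em unsold}
amount
\[
r_g=\sum_{b:\,g(b)=g}(1-\beta_b)-\sum_{\text{buyers }a}\xi_{ag}
\]
is non-negative. Let $\rho=\min\{\beta_{h_1},\beta_{h_2}\}$ and
$\rho'=(1+\delta)\rho$. For each agent put $u_a=(1+\delta)\beta_a+1/n$.

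A {\em plan} consists of a set $S$ of agents with $u_a\le1$ and, for each
$a\in S$, a division of $u_a$ into purchases of goods in $O(a)$. The
{\em surplus} of $g$ is $\sum_{b\in S:\,g(b)=g}(1-u_b)$ minus the planned
purchases of $g$.

\begin{lemma}\label{lem:plan}
There is no plan in which $U$ has surplus at least $\rho'+1$ and every other
purchased good has surplus at least $1$.
\end{lemma}

\begin{proof}
Suppose there is one. Let $h$ be a hub with payoff $\rho$, and let it purchase
$\rho'$ of $U$. Now $U$ and all purchased goods have surplus at least $1$. Each
owner supplies less than $1$, so each of these goods has at least two owners in
$S$. Hence every buyer in $S\cup\{h\}$ forms a trading pair with some agent of
$S$.

Assign the purchases of each good to its owners in $S$, so that $b$ receives at
most $1-u_b$ and nobody buys from itself. Hall's condition holds: a single
buyer is barred from less than one unit of supply, and two or more buyers
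together can reach all of it. Then scale the purchases of each agent $a$ down
to a total of $(1+\delta)\beta_a$.

For each trading pair $(a,b)$ inside $S\cup\{h\}$, pick its leaf with the least
payoff under $f$. This payoff is at most $1/W$. Send the amount that $a$
purchases from $b$, plus $3/W$, from $a$ through $h$ and $b$ to this leaf. An
agent $a$ lies in at most $2n$ trading pairs, so its load is at most
\[
(1+\delta)\beta_a+(1-u_a)+6n/W=1 .
\]
Every path passes through an agent, so all other constraints hold too. Each
member of $S\cup\{h\}$ and each picked leaf receives more than $1+\delta$ times
its payoff under $f$. These players form a breakaway set of $(1+\delta)\pi(f)$,
and it omits the other hub. This is a contradiction.
\end{proof}

Given prices $y\in\mathbb{R}^\Gamma_{\ge0}$, define for each agent
\[
p_a=\min_{g\in O(a)}y_g,\qquad s_a=(1-\beta_a)y_{g(a)}-\beta_ap_a,\qquad
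\omega_a=\sum_g\xi_{ag}(y_g-p_a)\ge0 .
\]
Here $s_a$ is the imbalance in the budget of $a$, and $\omega_a$ is what it
loses by not buying a cheapest option.

\begin{lemma}\label{lem:prices}
From $\pi(f)$ and a rational $\delta$ one can compute in polynomial time prices
$y$ with $\max\{y_L,y_U,y_K\}=1$ and $y_A\le y_U$ for all $A\in\cC$, such that
\[
\Delta:=\sum_{\text{agents }a}(|s_a|+\omega_a)+\sum_gy_gr_g
+y_U(\beta_{h_1}+\beta_{h_2})\ \le\ 12\delta n+20M^2 .
\]
\end{lemma}

\begin{proof}
For an agent with $u_a\le1$, let $Z_a\subseteq\mathbb{R}^\Gamma$ be the convex
hull of the vectors $(1-u_a)\mathbf{1}_{g(a)}-u_a\mathbf{1}_g$ with
$g\in O(a)$. Let $Z$ be the polytope of all sums $\sum_a\lambda_az_a$ over these
agents, with $z_a\in Z_a$ and $\lambda_a\in[0,1]$. Put $E_0=M(M+1)$. Define
$\tau$ by $\tau_L=\tau_K=E_0$, $\tau_U=E_0+\rho'$, and $\tau_A=0$ for
$A\in\cC$.

We claim that no point of $Z$ is at least $\tau$. Otherwise fix its vectors
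$z_a$ and take a vertex of $\{\lambda:0\le\lambda\le1,\
\sum_a\lambda_az_a\ge\tau\}$. It has at most $M$ fractional coordinates. So the
agents with $\lambda_a=1$ give a plan in which each good $g$ has surplus at
least $\tau_g-M$. For each circuit good, redirect $M+1$ units of its purchases
to $U$, or all of them if there are fewer. Now each circuit good is not
purchased or has surplus at least $1$. The goods $L$ and $K$ have surplus at
least $1$, and $U$ has surplus at least $\tau_U-M-(M-3)(M+1)\ge\rho'+1$. This
contradicts Lemma~\ref{lem:plan}.

By separation, some $y\ge0$ has $\max_{z\in Z}y\cdot z<y\cdot\tau$. Put
$\sigma_a=(1-u_a)y_{g(a)}-u_ap_a$, which is at most $0$ when $u_a>1$. The
inequality then reads
\[
\sum_a\sigma_a^+<\rho'y_U+E_0(y_L+y_U+y_K).
\]
The left side is convex and piecewise linear in $y$, so linear programming
finds such a $y$. Some bank price is positive; scale so that the largest is
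$1$. Then replace $y_A$ by $\min\{y_A,y_U\}$ for each $A\in\cC$. This changes no
$p_a$ and increases no $\sigma_a^+$. All prices are now at most $1$, so
$s_a-\sigma_a\le2\delta+2/n$. Since $\rho\le n$,
\[
\sum_as_a^+\le\rho y_U+E_1,\qquad\text{where }E_1=3E_0+3\delta n+2 .
\]
On the other hand, the definition of $r_g$ gives
\[
\sum_as_a=\Omega:=\sum_a\omega_a+\sum_gy_gr_g+y_U(\beta_{h_1}+\beta_{h_2}).
\]
Because there are two hubs, $\rho y_U\le\Omega/2$. Hence
$\Omega+\sum_as_a^-\le\Omega/2+E_1$. Using $M\ge3$, we conclude that
$\Delta=2\Omega+2\sum_as_a^-\le4E_1\le12\delta n+20M^2$.
\end{proof}

\subsection{Circuits as Skew Systems}

An instance of {\sc Pure-Circuit} has nodes and gates. Each gate involves three
distinct nodes, and each node is an output of exactly one gate. One must assign
$0$, $1$ or $\bot$ to each node so that all gates are satisfied.
\begin{itemize}
\item A {\sc nand} gate has two inputs and one output. The output must be $0$
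if both inputs are $1$, and must be $1$ if some input is $0$.
\item A {\sc purify} gate has one input and two outputs. Some output must be in
$\{0,1\}$. If the input is in $\{0,1\}$, then both outputs must equal it.
\end{itemize}
This problem is PPAD-complete, even when each node is an input of exactly one
gate (\cite{DFHM24}; in this form, \cite[Theorem 2.1]{DFHM26}). We assume this
restriction. The {\em PCP-for-PPAD conjecture} \cite{BPR}, in the form of
\cite[Theorem 2.2]{DFHM26}, says that for such instances it is PPAD-hard to
satisfy all but some constant fraction of the gates. A proof has been announced
\cite{Ope}; we keep it as a hypothesis.

Our markets couple prices skew-symmetrically, so we put the gates in that form.
For each gate, each input $v$ and each output $w$, create a {\em wire}
$t=(v,w)$. Its sign $\eta_t$ is $+1$ for {\sc purify} and $-1$ for {\sc nand}.
Put $\gamma_w=2$ for the output of a {\sc nand} gate. Put $\gamma_w=-1$ for one
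output of a {\sc purify} gate and $\gamma_w=1$ for the other. Let $\cC$ consist
of the nodes and the wires, with a variable $x_A$ for each $A\in\cC$. Define
\begin{align*}
F_t&=4x_v-4\eta_tx_w-16x_t&&\text{for a wire }t=(v,w),\\
T_w&=\gamma_w+\sum_{t=(v,w)}2\eta_tx_v&&\text{for a node }w,\\
F_w&=T_w-\sum_{t\text{ into }w}\eta_tF_t/4+\sum_{t\text{ out of }w}F_t/4
&&\text{for a node }w.
\end{align*}
A wire $t=(v,w)$ contributes $x_v-\eta_tx_w-4x_t$ to $F_v$, and
$\eta_tx_v+x_w+4\eta_tx_t$ to $F_w$. Hence, with $\gamma_t=0$ for wires,
\begin{equation}\label{eq:skew}
F_A=\gamma_A-\mu_Ax_A+\sum_{B\in\cC}\kappa_{BA}x_B,\qquad
\kappa_{BA}=-\kappa_{AB},
\end{equation}
for integers $\mu_A,\kappa_{BA}$ of bounded absolute value.

For each wire $t=(v,w)$, call any two of $t,v,w$ {\em neighbours}. A node meets
at most four wires, so each $A$ has a bounded number of neighbours, and
$\kappa_{BA}=0$ for non-neighbours. Say that $A$ is {\em settled} by $x$ if the
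variables of $A$ and its neighbours lie in $[-1.01,1]$, and
\[
x_A<0.99\ \Rightarrow\ F_A\le0.01,\qquad\qquad
x_A>-0.99\ \Rightarrow\ F_A\ge-0.01 .
\]
To {\em decode} $x$ at a node $v$, estimate $x_v$ to within $0.01$. Assign $1$
if the estimate is at least $0.9$, assign $0$ if it is at most $-0.9$, and
assign $\bot$ otherwise.

\begin{lemma}\label{lem:gate}
If the outputs of a gate and all wires meeting them are settled, then the
decoded assignment satisfies the gate.
\end{lemma}

\begin{proof}
Let $t$ be a settled wire. If $x_t\ge0.99$, then $F_t\le8.08-15.84<-0.01$, which
is not allowed. The case $x_t\le-0.99$ is symmetric. So $|x_t|<0.99$ and
$|F_t|\le0.01$. For an output $w$ it follows that $|F_w-T_w|\le0.01$. Hence
$T_w\ge1/2$ forces $x_w\ge0.99$, and $w$ is assigned $1$. Likewise
$T_w\le-1/2$ forces the value $0$.

An input $v$ with value $1$ has $x_v\ge0.89$, and one with value $0$ has
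$x_v\le-0.89$. For {\sc nand} we have $T_w=2-2x_v-2x_{v'}$. This is at most
$-1.56$ if both inputs are $1$, and at least $1.78$ if one is $0$. For
{\sc purify} the two values of $T_w$ are $2x_v-1$ and $2x_v+1$. One of them has
absolute value at least $1$. Both are at least $0.78$ if the input is $1$, and
at most $-0.78$ if it is $0$.
\end{proof}

\subsection{The Market for a Circuit}

We use two constants $\epsilon\le0.01$ and $\zeta$, both reciprocals of
integers. First $\epsilon$ is chosen small enough, and then $\zeta$ is chosen
small enough in terms of $\epsilon$. Below, $O(\cdot)$ hides absolute
constants, and $o(1)$ tends to $0$ as $\zeta\to0$ for fixed $\epsilon$. Both
are uniform in the circuit and in $f$.

For $A\in\cC$, define the half-integers $\kappa_{UA}=-\kappa_{AU}$ and
$\kappa_{LA}=-\kappa_{AL}$ by
\begin{equation}\label{eq:kappa}
\kappa_{UA}+\kappa_{LA}=\mu_A-\sum_{B\in\cC}\kappa_{BA},\qquad
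\kappa_{UA}-\kappa_{LA}=\gamma_A-2\mu_A/\epsilon .
\end{equation}
All other entries of $\kappa$ involving a bank good are zero. Fix an integer
$Q=O(1/\epsilon)$, independent of the circuit, with
$\sum_{B\in\Gamma}|\kappa_{BA}|\le Q-1$ for all $A\in\cC$. Put $R=80M^2/\zeta$
and $N=3QMR/(\epsilon\zeta)$. The agents are as follows.

\begin{center}
\begin{tabular}{llll}
agents & number & own & options\\\hline
traders, for each $(B,A)$ with $\kappa_{BA}>0$ & $\kappa_{BA}R$ & $B$ & $\{A,U\}$\\
floor agents, for each $A\in\cC$ & $2QR$ & $L$ & $\{A,L,U\}$\\
$U$-bankers & $4N$ & $U$ & $\{L,U\}$\\
$L$-bankers & $(3+4\epsilon)N$ & $L$ & $\{K\}$\\
$K$-bankers & $3N$ & $K$ & $\{U\}$
\end{tabular}
\end{center}

There are at most $3QMR\le\zeta N$ traders and floor agents. So $n\le11N$, and
the game has polynomial size. Assume that $\delta\le\zeta/200$, and take $y$
from Lemma~\ref{lem:prices}. Then $\Delta\le\zeta N$.

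The bankers hold $y_L$ just below $y_U$.

\begin{lemma}\label{lem:bank}
All three bank prices are at least $\epsilon/10$, and
$y_L/y_U=(1-\epsilon)/(1+\epsilon)+o(1)$.
\end{lemma}

\begin{proof}
Let $P_U,P_L,P_K$ be the total payoffs of the three groups of bankers, divided
by $N$. Let $\chi=(\beta_{h_1}+\beta_{h_2})/N$. Counting supplies and purchases
gives
\begin{align}
0\le r_K/N&=3-P_K-P_L,\label{eq:b1}\\
0\le(r_L+r_U)/N&=7+4\epsilon-P_L-2P_U-P_K-\chi+o(1),\label{eq:b2}\\
0\le r_U/N&\le4-P_U-P_K-\chi+o(1).\label{eq:b3}
\end{align}
Thus $P_L\le3$ and $P_U\le3.6$.

Consider the plan in which the $U$-bankers with $u_a\le1/2$ purchase only $U$.
Its surplus is at least $\sum(1-2u_a)$, summed over all $U$-bankers. By
Lemma~\ref{lem:plan} this is less than $\rho'+1$. So $4-2P_U\le\chi/2+o(1)$.
With \eqref{eq:b3} we get $P_K\le2+o(1)$.

Summing $s_a$ over each group and using $\Delta\le\zeta N$ gives
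\begin{align}
(4-P_U)y_U&=P_U\min\{y_L,y_U\}+o(1),\label{eq:b4}\\
(3+4\epsilon-P_L)y_L&=P_Ly_K+o(1),\notag\\
(3-P_K)y_K&=P_Ky_U+o(1).\notag
\end{align}
Hence $y_U\le9y_L+o(1)$, $4\epsilon y_L\le3y_K+o(1)$ and $y_K\le2y_U+o(1)$. One
of the three prices is $1$, so all are at least $\epsilon/10$.

Now $\Delta\le\zeta N$ shows that $r_L/N$, $r_U/N$, $r_K/N$ and $\chi$ are all
$o(1)$. Subtracting \eqref{eq:b1} from \eqref{eq:b2} gives
$P_U=2+2\epsilon+o(1)$. Then \eqref{eq:b4} gives
$\min\{y_L,y_U\}/y_U=(1-\epsilon)/(1+\epsilon)+o(1)$. This is less than $1$, so
the minimum is $y_L$.
\end{proof}

We read the variables from the prices by setting
\[
x_g=1+\epsilon^{-1}\ln(y_g/y_U).
\]
(A node of price zero is decoded as $0$.) Thus $x_U=1$, and $x_A\le1$ for
$A\in\cC$. By Lemma~\ref{lem:bank}, $x_L=-1+O(\epsilon^2)+o(1)$.

For $A\in\cC$, let $\Delta_A$ be $y_Ar_A$ plus the sum of $|s_a|+\omega_a$ over
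the agents that own $A$ or have $A$ as an option. Call $A$ {\em accurate} if
$\Delta_A\le\zeta R$.

\begin{lemma}\label{lem:settle}
If $A$ and all its neighbours are accurate, then $A$ is settled.
\end{lemma}

\begin{proof}
We first show that every accurate $B$ has $y_B\ge y_L-\sqrt\zeta$. Suppose not.
Each floor agent of $B$ then has $p_a=y_B$ and $s_a\ge y_L(1-2\beta_a)$. So
these agents have total payoff at least $(Q-o(1))R$. Their losses $\omega_a$ sum
to at most $\zeta R$, so they buy at most $\sqrt\zeta R$ of $L$ and $U$. Hence
they buy at least $(Q-o(1))R$ of $B$. This is impossible, since $B$ has at most
$(Q-1)R$ owners. It follows that $A$ and its neighbours have prices at least
$\epsilon/20$ and variables in $[-1.01,1]$.

Let $X_A$ be the total payoff of the traders with option $A$, minus the supply
$\sum_{b:\,g(b)=A}(1-\beta_b)$. We evaluate $X_A$ in two ways.

A trader for the pair $(B,A)$ has $p_a=y_A$, so
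$\beta_a=(y_B-s_a)/(y_A+y_B)$. A trader for the pair $(A,B)$ has $p_a=y_B$, so
$1-\beta_a=(y_B+s_a)/(y_A+y_B)$. Since $\kappa$ is skew and $A$ is accurate,
\[
\frac{X_A}{R}=\sum_{B\in\Gamma}\kappa_{BA}\frac{y_B}{y_A+y_B}+o(1).
\]
Whenever $\kappa_{BA}\ne0$,
\[
\frac{y_B}{y_A+y_B}=\frac12+\frac12\tanh\frac{\epsilon(x_B-x_A)}2
=\frac12+\frac\epsilon4(x_B-x_A)+O(\epsilon^3).
\]
We have $\sum_{B\in\Gamma}\kappa_{BA}=\mu_A$ and
$\sum_{B\in\Gamma}|\kappa_{BA}|=O(1/\epsilon)$. So \eqref{eq:skew} and
\eqref{eq:kappa} yield
\begin{align}
\frac{X_A}{R}&=\frac{\mu_A}2+\frac\epsilon4\Big(\sum_{B\in\cC}\kappa_{BA}x_B
+\kappa_{UA}-\kappa_{LA}-\mu_Ax_A\Big)+O(\epsilon^2)+o(1)\notag\\
&=\frac\epsilon4\big(F_A+O(\epsilon)+o(1)\big).\label{eq:X}
\end{align}
On the other hand, by the definition of $r_A$,
\[
X_A=(U\text{ bought by traders with option }A)
-(A\text{ bought by floor agents})-r_A .
\]
Here $r_A=o(1)R$, because $A$ is accurate.

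If $x_A<0.99$, then $y_U-y_A$ is at least a positive constant depending only on
$\epsilon$. The bound on the losses $\omega_a$ makes the first term $o(1)R$, so
$X_A\le o(1)R$. If $x_A>-0.99$, then the same argument applies to $y_A-y_L$ and
the second term, so $X_A\ge-o(1)R$. By \eqref{eq:X}, both implications in the
definition of ``settled'' hold once $\epsilon$ and then $\zeta$ are small
enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Given a circuit, build the game above. From a vector in its $(1+\delta)$-core,
compute $y$ by Lemma~\ref{lem:prices} and decode $x$. This takes polynomial
time. By Lemmas~\ref{lem:gate} and \ref{lem:settle}, the number of unsatisfied
gates is at most a constant times the number of inaccurate goods.

(a) Let $\delta=1/|V|$. Then $\delta\le1/N\le\zeta/200$ and $\delta n\le1$. So
$\Delta\le12+20M^2<\zeta R$. Every circuit good is accurate, and every gate is
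satisfied. The core is contained in the $(1+\delta)$-core, so this also covers
exact core vectors.

(b) Each agent is counted in at most two of the quantities $\Delta_A$, so
$\sum_A\Delta_A\le2\Delta$. The number of inaccurate goods is therefore at most
\[
\frac{2\Delta}{\zeta R}\le\frac{264\,\delta N}{\zeta R}+\frac12
=C\delta M+\frac12,\qquad\text{where }C=\frac{792\,Q}{\epsilon\zeta^2}.
\]
This number is an integer, so it is at most $2C\delta M$. Moreover, $M$ is at
most a constant times the number of gates. So the fraction of unsatisfied gates
is at most a constant times $\delta$. For a small enough constant $\delta$,
this is below the fraction in the PCP-for-PPAD conjecture. \qed

\section{Conclusion}

Exact core vectors of the multiflow game can be computed in polynomial time at
treewidth one, and are PPAD-hard to find at treewidth two. On all graphs, factor
$O(\log\log D)$ is achievable in polynomial time. We do not know whether a
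constant factor is achievable on all graphs, or even on graphs of bounded
treewidth. Our hard instances have many cycles, so we also leave open the exact
problem for a tree with one added edge.

\begin{thebibliography}{DFHM26}

\bibitem[And78]{And} R.~M. Anderson. An elementary core equivalence theorem.
{\em Econometrica} 46, 1978.

\bibitem[AAP93]{AAP} B.~Awerbuch, Y.~Azar and S.~Plotkin.
Throughput-competitive on-line routing. {\em FOCS}, 1993.

\bibitem[BPR16]{BPR} Y.~Babichenko, C.~Papadimitriou and A.~Rubinstein. Can
almost everybody be almost happy? {\em ITCS}, 2016.

\bibitem[BS20]{BS} C.~Beeson and B.~Shepherd. The empirical core of the
multicommodity flow game without side payments. arXiv:2001.09911, 2020.

\bibitem[BN09]{BN} N.~Buchbinder and J.~Naor. Online primal-dual algorithms for
covering and packing. {\em Mathematics of Operations Research} 34, 2009.

\bibitem[DS63]{DS} G.~Debreu and H.~Scarf. A limit theorem on the core of an
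economy. {\em International Economic Review} 4, 1963.

\bibitem[DFHM24]{DFHM24} A.~Deligkas, J.~Fearnley, A.~Hollender and
T.~Melissourgos. Pure-Circuit: Tight inapproximability for PPAD. {\em Journal
of the ACM}, 2024. See also arXiv:2209.15149.

\bibitem[DFHM26]{DFHM26} A.~Deligkas, J.~Fearnley, A.~Hollender and
T.~Melissourgos. Fisher markets with approximately optimal bundles and the need
for a PCP theorem for PPAD. arXiv:2604.27276, 2026.

\bibitem[Dem04]{Dem} G.~Demange. On group stability in hierarchies and networks.
{\em Journal of Political Economy} 112, 2004.

\bibitem[GN12]{GN} A.~Gupta and V.~Nagarajan. Approximating sparse covering
integer programs online. arXiv:1205.0175, 2012.

\bibitem[KPR$^+$13]{KPRST} S.~Kintali, L.~Poplawski, R.~Rajaraman, R.~Sundaram
and S.-H. Teng. Reducibility among fractional stability problems. {\em SIAM
Journal on Computing} 42, 2013.

\bibitem[MS05]{MS} E.~Markakis and A.~Saberi. On the core of the multicommodity
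flow game. {\em Decision Support Systems} 39, 2005.

\bibitem[MT25]{MT} J.~C. Mart\'inez Mori and A.~Toriello. Linear production
games with non-transferable utilities. arXiv:2506.05251, 2025.

\bibitem[Ope26]{Ope} OpenAI. The PCP-for-PPAD conjecture: a quasilinear
reduction. Preprint, github.com/openai/math, 2026.

\bibitem[Pap01]{Pap} C.~Papadimitriou. Algorithms, games, and the Internet.
{\em STOC}, 2001.

\bibitem[PV26]{PV} S.~Pyne and P.~Verma. Approximating the core: algorithms,
hardness, and applications to pluralistic alignment. arXiv:2612.10875, 2026.

\bibitem[Sca67]{Sca} H.~Scarf. The core of an $N$ person game.
{\em Econometrica} 35, 1967.

\bibitem[Shi73]{Shi} B.~Shitovitz. Oligopoly in markets with a continuum of
traders. {\em Econometrica} 41, 1973.

\bibitem[YK06]{YK} T.~Yamada and K.~Karasawa. On finding a solution in the core
of a multicommodity flow game on a spider. {\em IEEE APCCAS}, 2006.

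\end{thebibliography}
\end{document}
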